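\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{mdframed,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osm}{\textup{\textsc{OSM}}}
\newcommand{\Query}{\mathsf{Query}}

\title{Cubic and Near-Quadratic Query Bounds for\\ Welfare-Optimal Serial Dictatorships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents act one after another, and each takes her favorite among those of $n$ items that are still available. We want an order that maximizes the total value. The values are hidden, and a query reveals only what one agent picks after a given sequence of other agents, and her value for it. Caragiannis, Mehlhorn and Rathi solved this problem with $O(n^5)$ queries, and with $O(n^4)$ queries when each agent's values are pairwise distinct. They asked for a lower bound.

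We give a deterministic algorithm that makes $O(n^3)$ queries on every instance, and $O(n^2\log(nW))$ queries when the values are integers between $0$ and $W$, ties included. For real values that are pairwise distinct for each agent, we give a randomized algorithm that never errs and makes $O(n^2\log^2 n)$ queries in expectation. We also prove that $\Omega(n^2)$ queries are necessary, even with randomization. This determines the randomized query complexity up to logarithmic factors for distinct values and for polynomially bounded integer values.
\end{abstract}

\section{Introduction}

We study how much one has to learn about a group of agents in order to choose the best order for a \emph{serial dictatorship}. In this mechanism the agents act according to an \emph{action sequence}, and each takes the available item that she likes most~\cite{AS98}. The result is a matching, whose total value is called the \emph{social welfare}.

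The order affects both the welfare and what can be observed. Suppose that three agents value the items $(a,b,c)$ at $(6,5,0)$, $(6,1,0)$ and $(1,2,3)$. The sequence $(1,2,3)$ has welfare $10$, while $(2,1,3)$ has welfare $14$. The gain comes from the value of agent $1$ for $b$, and she reveals this value only if somebody has taken $a$ and nobody has taken $b$. So, in order to inspect one agent, we must already know how to steer the others.

Caragiannis and Rathi~\cite{CR23} introduced a query model in which only such observations are possible. They proved that some action sequence always induces a maximum-weight matching, and they gave a $2$-approximation with polynomially many queries. Caragiannis, Mehlhorn and Rathi~\cite{CMR25} showed that a \emph{welfare-optimal} sequence can be found with $O(n^5)$ queries, or $O(n^4)$ if no agent has two equal values. To our knowledge these are the best bounds to date. They left lower bounds open, which leads to the following question.

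\begin{mdframed}
How many queries are needed to find a welfare-optimal action sequence? Can we get close to $n^2$, the number of agent--item values?
\end{mdframed}

\paragraph{Our Results and Techniques:}
We improve both upper bounds of~\cite{CMR25} and prove a quadratic lower bound.

\begin{center}
\begin{tabular}{llll}
\toprule
Non-negative values & Previous & This paper & Algorithm\\
\midrule
arbitrary reals & $O(n^5)$ & $O(n^3)$ & deterministic\\
integers up to $W$ & $O(n^5)$ & $O(n^2\log (nW))$ & deterministic\\
reals, distinct for each agent & $O(n^4)$ & $O(n^2\log^2 n)$ expected & randomized, never errs\\
\bottomrule
\end{tabular}
\end{center}

The first two rows are Theorem~\ref{thm:ties}, which also gives a $(1-\varepsilon)$-approximation for arbitrary values with $O(n^2\log(n/\varepsilon))$ queries. The last row is Theorem~\ref{thm:distinct}. The lower bound of $\Omega(n^2)$ (Theorem~\ref{thm:lower}) holds for randomized algorithms, already when each agent's values are distinct integers below $2n$. Thus the second row is optimal up to $O(\log n)$ for polynomial $W\ge 2n$, and the third is optimal up to $O(\log^2 n)$. For unrestricted real values with ties, a factor of $n$ remains between our bounds.

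Like the algorithm of~\cite{CMR25}, ours keep an upper bound on every unknown value. Such a bound may drop $n$ times, so the main task is to make it drop in a few large steps. For distinct values, we insert the agents in random order and let agents who have not yet been inserted remove additional items before a query. The analysis is a symmetry argument in the style of backwards analysis~\cite{S93}. For values with ties, we build a forest whose edges are items and whose vertices are agents. It lets us remove a set of items without the help of whichever agent we wish to query. We combine the forest with a scaling scheme in which every drop of a bound doubles a slack variable.

\paragraph{Further Related Work:}
Other ways of eliciting preferences in one-sided matching include next-best queries~\cite{HMSS21,P22}, value queries on top of known rankings~\cite{ABFV}, and demand queries~\cite{N21,MMS26}. In those models, what an agent can be asked does not depend on the preferences of the others.

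We use several classical tools. Our sequences are built from the prices of the assignment game~\cite{L83}, and Lemma~\ref{lem:block} adapts the lattice property of such prices~\cite{SS71}. Our scaling scheme is related to cost scaling~\cite{GT89}, and to the in-out method of querying between a feasible and an infeasible point~\cite{BN07}. Learning a ranking with $O(n\log n)$ mistakes is an idea from work on stable matching by trial and error~\cite{BCZ13,EGK20}. We implement it with the centroid argument of Kahn and Linial~\cite{KL91}.

\section{Preliminaries}

There are $n\ge2$ agents and $n$ items, both indexed by $[n]$. Agent $i$ has value $w(i,j)\ge0$ for item $j$, which we view as the weight of the edge $(i,j)$. She also has a fixed strict ranking of the items that is consistent with her values, and on her turn she picks the highest-ranked available item. A sequence of distinct agents \emph{blocks} a set $X$ if the items that they pick are exactly those of $X$.

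For a sequence $\sigma$ of distinct agents other than $i$, $\Query(i,\sigma)$ returns the item $j$ that $i$ picks after $\sigma$, and the value $w(i,j)$. From then on the edge $(i,j)$ is \emph{known}. The problem \osm\ (Optimal Sequence for Matchings) asks for a sequence of all agents with maximum social welfare. As in~\cite{CR23,CMR25}, values and rankings are accessible only through queries, and computation is not charged.

We write $B+i$ and $B-i$ for adding and removing an element. Weights are \emph{generic} if they are positive and distinct edge sets have distinct total weights. Adding $\eta 2^{ni+j}$ to the weight of $(i,j)$ achieves this for all small enough $\eta>0$. An algorithm can treat $\eta$ symbolically, as an infinitesimal.

We need the fact that VCG payments in an assignment market are equilibrium prices.

\begin{theorem}[Leonard~\cite{L83}]\label{thm:vcg}
Consider a complete bipartite graph with non-negative weights $v$, a set $B$ of agents, and at least $|B|$ items. Let $\OPT(C)$ be the maximum weight of a matching of the agents in $C\subseteq B$, and let $M$ be an optimal matching that covers $B$. Put $u_b=\OPT(B)-\OPT(B-b)$ and $p_{M(b)}=v(b,M(b))-u_b$, and put $p_j=0$ for unmatched items. Then $p\ge0$, and $u_b+p_j\ge v(b,j)$ for all $b$ and $j$.
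\end{theorem}

We call $p$ the \emph{prices}. Since $\OPT(B-b)=\sum_{a\ne b}u_a+\sum_j p_j$, we get the following consequence.
\begin{equation}\label{eq:cs}
\parbox{0.85\textwidth}{An optimal matching that covers $B-b$ covers every item of positive price, and each of its edges $(a,j)$ satisfies $u_a+p_j=v(a,j)$.}
\end{equation}

Top trading cycles~\cite{SS74} turn a matching into a sequence.

\begin{lemma}\label{lem:ttc}
Given a perfect matching $M$, at most $n^2$ queries suffice to find an action sequence of social welfare at least $w(M)$.
\end{lemma}

\begin{proof}
We grow a sequence $\sigma$ that blocks the items which $M$ gives to its members. Query every remaining agent after $\sigma$, and let her point to the owner in $M$ of her answer. The pointers contain a cycle, possibly a loop. Append its agents to $\sigma$. Their answers are distinct, so each picks her answer, which is at least as good as her own item. There are at most $n$ iterations.
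\end{proof}

\section{Intuition}

This section is informal. To learn about an edge $(i,x)$, we must block the items that $i$ prefers to $x$ and leave $x$ available. If we block too little, we see an item that we already know, and we obtain only a slightly better upper bound on $w(i,x)$. Repeating this $n$ times for each edge costs $n^3$ queries.

Suppose that the agents enter one at a time. The right set to block for $(i,x)$ turns out to be the set of items that the other present agents would receive if $x$ had unlimited supply. This set gains at most one item per arrival. Now let $k$ agents who have not yet arrived act as well, before we query $i$. Their picks and the pick of $i$ are distinct, and in a random order nothing distinguishes $i$ from them. Hence the next $r$ arrivals make the answer of $i$ obsolete with probability at most about $r/k$.

This plan executes long sequences without checking them, which is safe when values determine rankings. With ties, we check every step. We can afford this because the checks are shared: once two agents are known to want an item, either can take it while the other is queried. To limit the drops of the upper bounds, we then query an edge only if its bound will fall by a prescribed margin, and we enlarge the margin each time.

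\section{Finding an Optimal Action Sequence with Distinct Values}\label{sec:distinct}

We state the result of this section first and prove it after a series of lemmas.

\begin{theorem}\label{thm:distinct}
On \osm\ instances in which the values of each agent are pairwise distinct, Algorithm~\ref{alg:distinct} always returns a welfare-optimal action sequence, and it makes $O(n^2\log^2 n)$ queries in expectation.
\end{theorem}

In this section we perturb the weights to make them generic. This changes no ranking, and a perturbed optimum is also an optimum for the original weights.

For a set $B$ of agents and an item $x$, an \emph{$x$-assignment} gives one item to each agent of $B$, so that no item other than $x$ is given twice. We also allow $x=0$, which is not an item, so a $0$-assignment is a matching. Let $M_x(B)$ be the unique $x$-assignment of maximum weight, let $\OPT_x(B)$ be its weight, and let $S_x(B)$ be the set of items other than $x$ that it uses. The edge $(i,x)$ is \emph{live in $B$} if $i\in B$ and $M_x(B)$ gives $x$ to $i$.

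\paragraph{Overview of our algorithm:}
We grow a set $A$ of agents and keep all edges that are live in $A$ known. The algorithm uses three notions.

\begin{itemize}
\item \emph{Tests.} We keep bounds $U(i,x)\ge w(i,x)$, initially infinite. To \emph{test} the pair $(i,x)$ against a set $X\not\ni x$, we query $i$ after a sequence that blocks $X$. We then replace $U(i,x)$ by the returned value if that is smaller.

\item \emph{Resolved sets.} For $i\notin C$, the pair $(i,x)$ is \emph{settled for $C$} if the edge $(i,x)$ is known, or if some known edge $(i,y)$ has $y\notin S_x(C)$ and $w(i,y)\ge U(i,x)$. A test against $S_x(C)$ settles the pair for $C$. A set $B$ is \emph{resolved} if every pair $(i,x)$ with $i\in B$ is settled for $B-i$.

\item \emph{Runs.} Each phase has a set $F$ of \emph{helpers}. For $C\subseteq[n]\setminus F$ and an item $x$, the \emph{$(C,x)$-run} starts with $S_x(C)$ removed. The helpers then choose their favorite remaining items, in increasing order of index. A chosen item is removed unless it is $x$. Let $T_x(C)\supseteq S_x(C)$ be the final set of removed items, and let $Z_x(C)$ be the set of helpers who choose $x$.
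\end{itemize}

\begin{algorithm}[ht]
\caption{A welfare-optimal action sequence for distinct values}\label{alg:distinct}
\begin{algorithmic}[1]
\STATE Order the agents uniformly at random; $A\leftarrow\emptyset$;
\WHILE{$A\ne[n]$}
  \STATE Start a phase: $m\leftarrow n-|A|$; $F\leftarrow$ the last $\lfloor m/2\rfloor$ agents of the random order;
  \FOR{each agent $\tau\notin A\cup F$, in the random order}
    \STATE Test $(\tau,x)$ against $S_x(A)$ for every item $x$; \label{l:first}
    \WHILE{$A+\tau$ is not resolved}
      \STATE Take an inclusion-minimal unresolved set $B\subseteq A+\tau$;
      \STATE Take a pair $(i,x)$ with $i\in B$ that is not settled for $B-i$;
      \STATE Test $(i,x)$ against $S_x(A+\tau-i)$; \label{l:repair}
    \ENDWHILE
    \STATE $A\leftarrow A+\tau$;
    \STATE For every item $x$, learn the edges $(a,x)$ with $a\in Z_x(A)$; \label{l:helpers}
    \STATE Test against $T_x(A-i)$ each pair $(i,x)$ just tested in line~\ref{l:first} or~\ref{l:repair}; \label{l:ahead}
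  \ENDFOR
\ENDWHILE
\RETURN a sequence that induces $M_0([n])$;
\end{algorithmic}
\end{algorithm}

We first show that every line can be carried out. We begin with two exchange properties.

\begin{lemma}\label{lem:exchange}
\textup{(a)} If $i\notin B$, then $S_x(B+i)$ consists of $S_x(B)$ and at most one more item, and it equals $S_x(B)$ if $M_x(B+i)$ gives $x$ to $i$. Every agent who gets $x$ in $M_x(B)$ gets $x$ in $M_x(B+i)$.

\textup{(b)} If $B\subseteq A$, then every edge of $M_x(B)$ is live in $A$.
\end{lemma}

\begin{proof}
(a) Let $M=M_x(B)$, $M'=M_x(B+i)$ and $i_0=i$. As long as $j_\ell:=M'(i_\ell)$ lies in $S_x(B)$, let $i_{\ell+1}$ be its holder in $M$. No agent repeats, because $i\notin B$ and $M'$ gives no item of $S_x(B)$ twice. So the walk ends at an item $j_r\notin S_x(B)$. Outside $P=\{i_0,\dots,i_r\}$, neither assignment uses an item of $\{j_0,\dots,j_r\}\setminus\{x\}$. Hence we may exchange the restrictions of $M$ and $M'$ to $B\setminus P$. This preserves feasibility and the sum of the two weights. Since both optima are unique, the restrictions are equal. All claims follow, as $M$ gives $x$ to no agent of $P$.

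(b) Let $(a,j)$ be an edge of $M=M_x(B)$. By (a), it suffices to show that $M'=M_j(B)$ gives $j$ to $a$. Suppose not, and put $i_0=a$. As long as $j_\ell:=M'(i_\ell)$ lies in $S_x(B)-j$, let $i_{\ell+1}$ be its holder in $M$. Again no agent repeats, and the walk ends at an item that equals $j$ or lies outside $S_x(B)$. Exchange $M$ and $M'$ on the agents of the walk. We obtain a different $x$-assignment and a different $j$-assignment with the same sum of weights, contradicting uniqueness.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that all edges that are live in $B$ or in $B'$ are known. Without queries, we can compute $M_x(B)$, $M_x(B')$, and a sequence of agents from $B\cup B'$ that blocks $S_x(B)\cup S_x(B')$. If $B=B'$, this sequence consists of the agents who do not get $x$ in $M_x(B)$, and each picks her item in $M_x(B)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exchange}(b), for every subset $C$ of $B$ or of $B'$, $M_x(C)$ is the best $x$-assignment that uses only known edges. So we can compute $M=M_x(B)$ and $M'=M_x(B')$, as well as their prices $p$ and $q$ from Theorem~\ref{thm:vcg}. Here an item $x\neq 0$ is represented by $n+1$ copies. One copy is unmatched, so all copies have price zero.

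Write $S=S_x(B)$, $S'=S_x(B')$, $r=\max(p,q)$, and $D=\{j\in S':q_j\ge p_j\}$. Note that $S'\setminus D\subseteq S$. Give each item of $D$ to its holder in $M'$, and each item of $S\setminus D$ to its holder in $M$. We have $r=q$ on $D$ and $r=p$ on $S\setminus D$. Hence an item given to agent $a$ maximizes $w(a,j)-r_j$ over all items $j$.

Suppose that an agent $a$ is given both $j\in S\setminus D$ and $j'\in D$. Then
\[
w(a,j)-p_j=w(a,j')-q_{j'}\ge w(a,j)-q_j ,
\]
so $q_j\ge p_j$. As $j\notin D$, this means that $j\notin S'$ and $p_j=q_j=0$. Therefore
\[
w(a,j)=w(a,j')-q_{j'}=\OPT_x(B')-\OPT_x(B'-a).
\]
Since $j\notin S_x(B'-a)$, adding $(a,j)$ to $M_x(B'-a)$ yields a second optimal $x$-assignment of $B'$, a contradiction.

So the items of $S\cup S'$ go to distinct agents. Let them act in non-increasing order of the $r$-values of their items. An item that an agent prefers to her own has strictly larger value for her, and hence a strictly larger $r$-value. It therefore belongs to $S\cup S'$ and comes earlier. By induction, every agent picks her own item.
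\end{proof}

\begin{lemma}\label{lem:insert}
All edges that are live in a resolved set are known. If $A$ is resolved, then line~\ref{l:first} and the loop after it can be carried out, and together they test each pair at most once.
\end{lemma}

\begin{proof}
Let $(i,x)$ be live in a resolved set $B$. Then $S_x(B-i)=S_x(B)$, and by optimality $x$ is the favorite item of $i$ outside this set. If $(i,x)$ were unknown, some $y\ne x$ outside this set would have $w(i,y)\ge U(i,x)\ge w(i,x)$. This is impossible, because the values of $i$ are distinct.

A settled pair stays settled after further queries. By Lemma~\ref{lem:exchange}(a), a pair settled for $C$ is settled for all subsets of $C$. Thus subsets of resolved sets are resolved. Once all proper subsets of $B$ are found to be resolved, we can compute the sets $S_x(B-i)$ and decide whether $B$ is resolved. So, going through the subsets of $A+\tau$ by size, we can find a minimal unresolved one if there is any.

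Line~\ref{l:first} is possible by Lemma~\ref{lem:block}, and it settles all pairs of $\tau$ for $A$. Hence a pair $(i,x)$ chosen in the loop has $i\in A$. It is settled for $A-i$ but not for $B-i$, so the item $y$ that settles it lies in $S_x(B-i)\setminus S_x(A-i)$. Both of these sets are contained in $S_x(A+\tau-i)$, which has at most one more item than $S_x(A-i)$. Consequently,
\[
S_x(A+\tau-i)=S_x(A-i)\cup S_x(B-i).
\]
The sets $A-i$ and $B-i$ are resolved, so Lemma~\ref{lem:block} lets us block this union without $i$. The test settles $(i,x)$ for every subset of $A+\tau-i$, and the pair is not chosen again in this loop.
\end{proof}

The helpers can be examined in groups, because one query can tell whether any of them takes $x$.

\begin{lemma}\label{lem:helpers}
Line~\ref{l:helpers} can be carried out with $O(n^2\log n)$ queries over the whole execution. After it, for every $C\subseteq A$ and every item $x$, we can compute without queries a sequence of agents from $C\cup F$ that blocks $T_x(C)$.
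\end{lemma}

\begin{proof}
For the sake of the analysis, multiply the weights of the $\ell$-th helper by $\delta^\ell$, where $\delta>0$ is sufficiently small. The unique optimal $x$-assignment of $C\cup F$ then consists of $M_x(C)$ and the choices in the $(C,x)$-run. The proof of Lemma~\ref{lem:exchange} used only the uniqueness of optima. For $C\subseteq C'\subseteq[n]\setminus F$, it therefore gives
\begin{equation}\label{eq:runs}
T_x(C)\subseteq T_x(C'),\quad\text{and a helper who chooses $j$ in the $(C,x)$-run lies in $Z_j(C')$.}
\end{equation}
Take $C'=A$. After line~\ref{l:helpers}, every choice in the $(C,x)$-run is a known edge. We can thus simulate the run by letting each helper choose her best known remaining item. The sequence for $S_x(C)$, followed by the helpers outside $Z_x(C)$, blocks $T_x(C)$.

To carry out line~\ref{l:helpers}, we first look for a \emph{witness} for each item $x$. If $M_x(A)$ gives $x$ to some agent, she is the witness. For all other items, $M_x(A)=M_0(A)$. We handle these items together: block $S_0(A)$, let all helpers act in order, and query each of them on her turn. This execution agrees with the $(A,x)$-run until somebody picks $x$. If nobody does, then $Z_x(A)=\emptyset$ and we are done with $x$. Otherwise, the helper who picks $x$ is the first member of $Z_x(A)$, and she is the witness.

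Let $Z$ be the set of helpers found so far in this phase to choose $x$, including the witness if she is a helper. By~\eqref{eq:runs}, $Z\subseteq Z_x(A)$. Let $\sigma$ be the sequence for $S_x(A)$ followed by the helpers outside $Z$. It does not contain the witness. If $Z=Z_x(A)$, then nobody in $\sigma$ takes $x$. Otherwise, $x$ is taken by the first member of $Z_x(A)\setminus Z$.

Consider a prefix of $\sigma$ that includes the sequence for $S_x(A)$ and, if the witness is a helper, all helpers before her. The shortest such prefix leaves $x$ available and removes every item that the witness prefers to $x$. So, after any such prefix, she answers $x$ exactly when $x$ is still available. One query therefore decides whether $Z=Z_x(A)$. If not, binary search finds a missing member with $O(\log n)$ queries. One more query reveals her value for $x$. We add her to $Z$ and repeat.

The cost is $O(n)$ per insertion, plus $O(\log n)$ per helper, item and phase. The numbers of helpers in all phases sum to at most $n$.
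\end{proof}

It remains to count the tests. The phase boundaries depend only on $n$. Fix a phase, let $m$ be as in the algorithm, and put $k=\lfloor m/2\rfloor$ and $I=\{n-m,\dots,n-k-1\}$. Then $|I|\le k+1$.

For a pair $(i,x)$, delete $i$ from the random order. Let $B_s$ consist of the first $s$ remaining agents, and take the last $k$ remaining agents as helpers. For $s\in I$, define
\[
\alpha_s=\max_{j\notin S_x(B_s)}w(i,j),\qquad \beta_s=\max_{j\notin T_x(B_s)}w(i,j).
\]
Call an interval $[s,s']$ of $I$ \emph{bad} for $(i,x)$ if $\alpha_{s'}<\beta_s$. Both $\alpha_s$ and $\beta_s$ are non-increasing in $s$, by Lemma~\ref{lem:exchange}(a) and~\eqref{eq:runs}. So an interval that contains a bad interval is bad.

\begin{lemma}\label{lem:bad}
Fix an item $x$ and an interval $[s,s']$ of $I$. If $i$ is a uniformly random agent, independent of the random order, then $[s,s']$ is bad for $(i,x)$ with probability at most $(s'-s)/(k+1)$.
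\end{lemma}

\begin{proof}
The order of the other agents, followed by $i$, is a uniformly random permutation. Condition on its first $n-k-1$ entries. This fixes $B_s$, $B_{s'}$, and the set $Q$ formed by $i$ and the $k$ helpers. Agent $i$ is uniform in $Q$.

Consider the $(B_s,x)$-run in which all of $Q$ are helpers, and let $z(a)$ be the choice of $a\in Q$. This run does not depend on which member of $Q$ is $i$. Before the turn of $i$, it agrees with the run that defines $\beta_s$. Hence $w(i,z(i))\ge\beta_s$. If the interval is bad, then $w(i,z(i))>\alpha_{s'}$, so $z(i)\in S_x(B_{s'})\setminus S_x(B_s)$. This set has at most $s'-s$ items and does not contain $x$. Each of its items is chosen by at most one member of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
By Lemmas~\ref{lem:insert} and~\ref{lem:helpers}, the algorithm can be carried out and ends with $[n]$ resolved. Lemma~\ref{lem:block} then gives a sequence that induces the maximum-weight matching $M_0([n])$.

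Line~\ref{l:first} makes $n^2$ queries in total, line~\ref{l:helpers} makes $O(n^2\log n)$, and line~\ref{l:ahead} makes as many as lines~\ref{l:first} and~\ref{l:repair} together. At most $n^2$ tests in line~\ref{l:repair} reveal a new edge. We call the other tests in that line \emph{idle}, and we count them for a fixed phase.

Suppose that $(i,x)$ has an idle test during insertion number $s+1$. Then $s\in I$, $A+\tau-i=B_s$, and $F$ is the set of helpers used to define $\beta_s$. The answer is a known edge of value $\alpha_s$, whose item lies outside $S_x(B_s)\supseteq S_x(B-i)$. As the pair was not settled for $B-i$, we had $\alpha_s<U(i,x)$ before the test. Line~\ref{l:ahead} then ensures that $U(i,x)\le\beta_s$. So, if the pair has idle tests at indices $s_1<s_2<\cdots$ in the phase, then all intervals $[s_\ell,s_{\ell+1}]$ are bad. Their lengths lie between $1$ and $k$, and in particular there are none if $k=0$.

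Let $k\ge1$ and $0\le h\le\lceil\log_2k\rceil$, and consider those intervals whose length lies in $(2^{h-1},2^h]$. Cut $I$ into at most $k/2^h+1$ blocks of at most $2^h$ consecutive integers. At most two of the intervals start in any one block. If one starts in the block that begins at $c$, then $[c,c+2^{h+1}]\cap I$ is bad. By Lemma~\ref{lem:bad}, their expected number, averaged over $i$, is at most
\[
2\Bigl(\frac{k}{2^h}+1\Bigr)\frac{2^{h+1}}{k+1}=\frac{4(k+2^h)}{k+1}<12 .
\]
Summing over $h$ and over all pairs, and adding the first idle test of each pair, gives $O(n^2\log n)$ idle tests per phase in expectation. There are at most $1+\log_2n$ phases.
\end{proof}

\section{Finding an Optimal Action Sequence with Ties}\label{sec:ties}

We now allow equal values, which each agent ranks in a way that is unknown to us.

\begin{theorem}\label{thm:ties}
Algorithm~\ref{alg:ties} is deterministic and finds a welfare-optimal action sequence for every \osm\ instance with $O(n^3)$ queries. If all values are integers in $[0,W]$, where $W\ge1$ need not be known, it makes $O(n^2\log(nW))$ queries. For arbitrary values and $0<\varepsilon<1$, a variant with $O(n^2\log(n/\varepsilon))$ queries achieves at least $1-\varepsilon$ times the optimal welfare.
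\end{theorem}

\paragraph{Overview of our algorithm:}
In this section, $\OPT(v)$ is the maximum weight of a perfect matching under weights $v$. We first query every agent after the empty sequence. Let $R$ be the largest value returned. We assume that $R>0$, since otherwise every sequence is optimal. The algorithm maintains the following objects.

\begin{itemize}
\item \emph{Bounds $w^-\le w\le U$.} On known edges, $w^-=U=w$. On an unknown edge $(i,x)$, $w^-$ is zero, and $U$ starts at the largest value of $i$. It only decreases, and it always equals one of the values of $i$. We put $V=\OPT(w^-)$.

\item \emph{Labels.} Let $g(i)$ be the maximum $w^-$-weight of a matching that covers exactly the agents other than $i$. Let $f(x)=\max_i\,(g(i)+w^-(i,x))$. These labels never decrease. Theorem~\ref{thm:vcg}, applied to $w^-$, has $u_i=V-g(i)$ and $p_x=f(x)-V$. Some price is zero by~\eqref{eq:cs}, and $\sum_iu_i+\sum_xp_x=V$. Hence
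\begin{equation}\label{eq:labels}
\min_x f(x)=V=\sum_xf(x)-\sum_ig(i).
\end{equation}

\item \emph{Targets $L\le U$.} At first $L=2U-H$, where $H\ge U$ is a \emph{ceiling}. In the last stage $L=U$. In both cases, $L$ is updated whenever $U$ is.

\item \emph{Predicted rankings.} For each agent we record some true comparisons between items. Her \emph{order polytope} consists of the points $z\in[0,1]^n$ with $z_y\ge z_x$ whenever ``$y$ above $x$'' is recorded. Her predicted ranking lists her known items by decreasing value, breaking ties by decreasing coordinate of the centroid of this polytope. Her unknown items come last.
\end{itemize}

The algorithm consists of \emph{passes}, in which we always know the set of available items. A query in a pass is a \emph{surprise} if it reveals a new edge, or if it returns a known item $y$ other than the predicted favorite $x$ among the available items. In the second case we record ``$y$ above $x$''. Predictions change only after surprises.

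\begin{algorithm}[ht]
\caption{A welfare-optimal action sequence for arbitrary values}\label{alg:ties}
\begin{algorithmic}[1]
\STATE Query every agent after the empty sequence; set $H(e)\leftarrow U(e)+R$ for every edge $e$;
\FOR{at most $n$ rounds, stopping once $\OPT(U)=V$}
  \STATE Make $4n$ passes (Algorithm~\ref{alg:pass}) with $L=2U-H$;
  \STATE $H\leftarrow(H+2U)/3$;
\ENDFOR
\WHILE{$\OPT(U)>V$}
  \STATE Make a pass with $L=U$;
\ENDWHILE
\RETURN the sequence of Lemma~\ref{lem:ttc} for a perfect matching of $w^-$-weight $V$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:surprise}
There are $O(n^2\log n)$ surprises in total.
\end{lemma}

\begin{proof}
At most $n^2$ surprises reveal a new edge. In any other surprise, the answer $y$ and the prediction $x$ are both known and have equal value. So the centroid lies in the halfspace $z_x\ge z_y$. By Gr\"unbaum's theorem~\cite{G60}, a closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume. The new comparison therefore multiplies the volume of the order polytope by at most $1-1/e$. This volume starts at $1$. It is always at least $1/n!$, since the polytope contains the simplex of the true ranking. Hence each agent has $O(n\log n)$ such surprises.
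\end{proof}

\paragraph{The forest of a pass:}
A pass builds a list $x_1,\dots,x_\ell$ of items, which we call \emph{used}. Each $x_t$ has two \emph{endpoints}. These are agents whose true favorite outside $\{x_1,\dots,x_{t-1}\}$ is $x_t$. Viewed as edges between their endpoints, the used items form a forest on the agents.

We can block the used items without any given agent $i$. To do so, root her tree at $i$ and the other trees arbitrarily, and let the child endpoints of $x_1,\dots,x_\ell$ act in this order. They are distinct and different from $i$. Every query in a pass is made after such a sequence.

Let $\hat w$ be a generic infinitesimal perturbation of $w^-$ that strictly decreases along each predicted ranking. We choose it anew after each surprise. A matching \emph{respects} the forest if it gives every used item to one of its endpoints. Let $\bar g(i)$ be the maximum $\hat w$-weight of a matching that respects the forest and covers exactly the agents other than $i$. For an unused item $x$, put
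\[
\bar f(x)=\max_i\,\bigl(\bar g(i)+\hat w(i,x)\bigr).
\]

These labels come from a smaller assignment problem. Giving the edges of a tree to distinct endpoints amounts to choosing a root. Let $h(i)$ be the resulting $\hat w$-weight in the tree of $i$ when $i$ is the root. The \emph{reduced graph} has the $n-\ell$ trees as its agents and the $n-\ell$ unused items as its items. Its weights are $v(C,x)=\max_{i\in C}(h(i)+\hat w(i,x))$. Then $\bar g(i)$ equals $h(i)$ plus the optimum of the reduced graph without the tree of $i$. It follows that the price of $x$ in the reduced graph equals $\bar f(x)$ minus the optimum of that graph. We call an agent $a$ \emph{tight} for $x$ if $\bar g(a)+\hat w(a,x)=\bar f(x)$.

\begin{lemma}\label{lem:contract}
Let $x$ have the largest price in the reduced graph, and suppose that this price is positive. Then exactly two agents are tight for $x$. They lie in different trees, and $x$ is the predicted favorite of both among the unused items. Adding $x$ to the forest with these endpoints changes no label $\bar g(i)$.
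\end{lemma}

\begin{proof}
Let $M_i$ be the matching that attains $\bar g(i)$. By~\eqref{eq:cs} in the reduced graph, $M_i$ gives $x$ to an agent who is tight for $x$ and lies outside the tree of $i$. Applying this to a tight agent yields two tight agents in different trees.

For each tight agent $a$, the edge set $M_a+(a,x)$ has weight $\bar f(x)$ and exactly two edges at $x$. By genericity, it is the same set for all tight agents. So there are only two of them. Every $M_i$ gives $x$ to one of the two, and thus respects the enlarged forest. Hence no $\bar g(i)$ changes.

Finally, if $a$ is tight for $x$ and $y$ is unused, then $\bar g(a)+\hat w(a,y)\le\bar f(y)\le\bar f(x)=\bar g(a)+\hat w(a,x)$.
\end{proof}

Prices and tightness are always evaluated with the infinitesimals. In line~\ref{p:test} of Algorithm~\ref{alg:pass}, and in the next lemma, we drop the infinitesimal parts of $\bar g$ and $\bar f$. This is the same as evaluating them with $w^-$ in place of $\hat w$.

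\begin{algorithm}[ht]
\caption{One pass. After any surprise, update $w^-$, $U$, the predictions and $\hat w$, keep the forest, and return to line~\ref{p:choose}.}\label{alg:pass}
\begin{algorithmic}[1]
\STATE Start with the forest that has no edges;
\STATE Let $x$ be an unused item of largest price in the reduced graph; \label{p:choose}
\STATE Let $X=\{x\}$ if this price is positive, and let $X$ be the set of all unused items otherwise;
\WHILE{some unknown edge $(i,y)$ with $y\in X$ has $\bar g(i)+L(i,y)>\bar f(y)$} \label{p:test}
  \STATE Query $i$; if there is no surprise, set $U(i,y)$ to the returned value (a \emph{lowering}); \label{p:lower}
\ENDWHILE
\STATE If the price of $x$ is zero, end the pass;
\STATE Query the two agents who are tight for $x$; \label{p:verify}
\STATE Add $x$ to the forest with these endpoints, and go to line~\ref{p:choose};
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pass}
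A lowering keeps $U(i,y)\ge w(i,y)$ and takes $U(i,y)$ strictly below the previous $L(i,y)$. A pass with $s$ surprises and $d$ lowerings makes at most $2n+2s+d$ queries. If $g$ is taken before the pass, and $f'$ and $L'$ after it, then
\begin{equation}\label{eq:pass}
L'(i,x)\le f'(x)-g(i)\qquad\text{for all agents $i$ and items $x$.}
\end{equation}
\end{lemma}

\begin{proof}
If line~\ref{p:verify} brings no surprise, then by Lemma~\ref{lem:contract} both agents answer $x$. So the forest always has the required form.

In a lowering, the answer is an unused item $z$ with $(i,z)$ known. Since $y$ was available, $w(i,z)\ge w(i,y)$. Since $y$ has the largest price,
\[
\bar g(i)+w(i,z)\le\bar f(z)\le\bar f(y)<\bar g(i)+L(i,y).
\]
This proves the first claim. As $L\le U$, each edge is lowered at most $n$ times in the whole execution. Each query in line~\ref{p:lower} is a surprise or a lowering. Each execution of line~\ref{p:verify} ends in a surprise or adds an item. So the pass terminates, within the stated number of queries.

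At the start, $\bar g=g$. Surprises can only increase $w^-$, and adding an item preserves $\bar g$. Hence $\bar g\ge g$ throughout. Consider the moment at which $x$ is added, or the end of the pass if $x$ is never added. At that moment, $\bar g(i)+L(i,x)\le\bar f(x)$ for every $i$. For unknown edges this is the exit condition of the loop, and for known edges it follows from $L\le U=w^-$. Finally, $\bar f(x)\le f'(x)$, and $L$ does not increase during a pass.
\end{proof}

Each round shrinks our bound on the error by a constant factor.

\begin{lemma}\label{lem:round}
After $\rho$ rounds, $\OPT(U)-V\le 2nR\,(3/4)^\rho$.
\end{lemma}

\begin{proof}
For weights $v$ and an item $x$, let $\phi_v(x)$ be the maximum of $v(M)+v(i,x)$ over all agents $i$ and all matchings $M$ that cover exactly the agents other than $i$. This quantity is monotone and convex in $v$. Moreover, $\phi_{w^-}=f$ and $\phi_v(x)\ge\OPT(v)$. We prove by induction that, after $\rho$ rounds,
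\begin{equation}\label{eq:inv}
\phi_H(x)\le f(x)+\Delta\quad\text{for all $x$, where }\Delta=2nR\,(3/4)^\rho .
\end{equation}
This implies the lemma, by $U\le H$ and~\eqref{eq:labels}. It holds at the start because $H\le2R$.

Consider the next round. Let $f_t$, $g_t$ and $V_t$ denote the values after $t$ of its passes. Since $w^-\le H$ at all times, $f_{4n}\le\phi_H\le f_0+\Delta$. So some $t<4n$ satisfies
\[
\sum_y\bigl(f_{t+1}(y)-f_t(y)\bigr)\le\Delta/4 .
\]
Let $L=2U-H$ be the target after the last pass. Targets do not increase within a round, so~\eqref{eq:pass} gives $L(a,y)\le f_{t+1}(y)-g_t(a)$ for all $a$ and $y$. Take $M$ and $i$ as in the definition of $\phi$, and let $z$ be the item that $M$ leaves out. Using~\eqref{eq:labels} twice,
\begin{align*}
L(M)+L(i,x)&\le\sum_yf_{t+1}(y)-\sum_ag_t(a)-f_{t+1}(z)+f_{t+1}(x)\\
&\le V_t+\Delta/4-V_{t+1}+f_{t+1}(x)\;\le\; f_{4n}(x)+\Delta/4 .
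\end{align*}
Thus $\phi_L\le f_{4n}+\Delta/4$. The new ceiling is $H'=(H+2U)/3=\frac23H+\frac13L$. By convexity,
\[
\phi_{H'}\le\tfrac23(f_0+\Delta)+\tfrac13(f_{4n}+\Delta/4)\le f_{4n}+\tfrac34\Delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
The first $\rho$ rounds make $O(n^2(\rho+\log n))$ queries.
\end{lemma}

\begin{proof}
The slack $H(e)-U(e)$ of an edge starts at $R$ and never exceeds $2R$. It is divided by $3$ at the end of each round, and it does not decrease otherwise. A lowering takes $U(e)$ below $2U(e)-H(e)$, and so more than doubles the slack. If $e$ is lowered $d$ times, then $2^d3^{-\rho}R\le2R$, that is, $d\le1+\rho\log_23$. There are $4n\rho$ passes, so the claim follows from Lemmas~\ref{lem:surprise} and~\ref{lem:pass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
We always have $V\le\OPT(w)\le\OPT(U)$, and the returned sequence has welfare at least $V$. So the output is optimal. Producing it takes at most $n^2$ queries.

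The rounds cost $O(n^3)$ queries by Lemma~\ref{lem:cost}. Consider a pass with $L=U$ that reveals no new edge. It leaves $f$ and $g$ unchanged, so~\eqref{eq:pass} and~\eqref{eq:labels} give $\OPT(U)\le\sum_xf(x)-\sum_ig(i)=V$, and the algorithm stops. Hence the last stage has at most $n^2+1$ passes. It has at most $n^3$ lowerings. By Lemmas~\ref{lem:surprise} and~\ref{lem:pass}, it makes $O(n^3)$ queries.

For integer values in $[0,W]$, the difference $\OPT(U)-V$ is an integer and $R\le W$. By Lemma~\ref{lem:round}, the difference vanishes after $\rho=O(\log(nW))$ rounds. If $\rho\le n$, then Lemma~\ref{lem:cost} gives the claimed bound. Otherwise $n=O(\log(nW))$, and the cubic bound gives it.

For the approximation, make $\lceil\log_{4/3}(2n/\varepsilon)\rceil$ rounds, even if this exceeds $n$, and skip the last stage. Then $V\ge\OPT(w)-\varepsilon R\ge(1-\varepsilon)\OPT(w)$, because $\OPT(w)\ge R$. Lemma~\ref{lem:cost} bounds the number of queries.
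\end{proof}

\section{A Lower Bound}

\begin{theorem}\label{thm:lower}
For every randomized algorithm that always makes at most $q$ queries, there is an instance on which it returns a welfare-optimal sequence with probability at most $(q+n)/n^2$. In this instance, the values of each agent are distinct integers in $[0,2n-1]$. In particular, on such instances a deterministic algorithm needs $n^2-n$ queries in the worst case, and an algorithm that never errs needs $\Omega(n^2)$ queries in expectation.
\end{theorem}

\begin{proof}
Start from the weights $w(i,j)=2(n-j)$, and add $1$ to the weight of a uniformly random edge $e^*$. Every agent ranks the items as $1,2,\dots,n$. So $\Query(i,\sigma)$ returns item $|\sigma|+1$, and it reveals only whether $e^*=(i,|\sigma|+1)$. A sequence is optimal exactly when its matching contains $e^*$.

Fix the random bits of the algorithm, and run it on the weights without the added unit. It inspects at most $q$ edges, and its output induces $n$ edges. If $e^*$ is none of these, the algorithm behaves identically on the actual instance and fails. Averaging over the random bits and over $e^*$ gives the first claim, and hence the deterministic bound.

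Finally, suppose that an algorithm never errs and makes at most $Q$ queries in expectation on each of these instances. Stopped after $2Q$ queries, it succeeds with probability at least $1/2$, by Markov's inequality. So $2Q+n\ge n^2/2$.
\end{proof}

\section{Conclusion and Open Problems}

We reduced the number of queries for finding a welfare-optimal action sequence from $O(n^5)$ to $O(n^3)$. For values that are distinct for each agent (using randomization), and for polynomially bounded integer values, we came within logarithmic factors of the $\Omega(n^2)$ lower bound.

Our results leave three questions. First, is there a near-quadratic algorithm for arbitrary real values with ties? Algorithm~\ref{alg:distinct} does not apply there, because prices no longer determine what the agents pick. Second, can Theorem~\ref{thm:distinct} be matched deterministically? Third, is any logarithmic factor necessary?

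\end{document}
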